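# On the Polynomial Convergence of the Multiplicative Penalty Function Method to an Optimal Vertex from a Random Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which optimal solution does the multiplicative penalty function method find when there are many? We consider linear programs with integer data of size $L$, $n$ variables, $m$ inequalities, a bounded feasible region with an interior point, and optimal value zero. The method is run in exact arithmetic with Imai's step, which uses no line search, and with any step parameter $K\le 1/100$. We prove that the iterates converge to an optimal vertex from almost every starting point, with no nondegeneracy assumption. If a starting point with slacks at least $2^{1-L}$ is slightly perturbed at random, the expected number of iterations until the small slacks determine that vertex is $O(m^2nL/K)$. For $K$ small compared with $1/(mL)$, the vertex nearly minimizes, over the optimal face, the sum of the ratios of the slacks to their initial values.

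## 1. Introduction

The multiplicative penalty function method of Iri and Imai [1] solves a linear program by Newton steps on one fixed convex function. Imai [2] gave a step length for which $O(m^4L)$ iterations suffice without a line search. The bound for the method was improved by Iri [3], and brought to $O(mL)$ by Sturm and Zhang [4]. These bounds concern the objective value, and do not say where the iterates go in the optimal face. The usual path-following methods approach its relative interior (Güler and Ye [5]). A vertex is then obtained by a separate procedure (Megiddo [6]) or by perturbing the objective (Mehrotra [7]).

The closest earlier work is the asymptotic analysis of Tsuchiya [8], who proved quadratic convergence of the method with exact line search on degenerate problems. Tütüncü [9] obtained convergence to a single point for a primal-dual variant. We cite [8] from memory. A qualitative attraction towards vertices may well be contained in it, and we claim no priority for that observation.

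This paper proves that the iteration of [2], unchanged, singles out an optimal vertex in polynomially many iterations from a random start. For $K=1/100$ the expected number is $O(m^2nL)$. It drops to $O(mnL)$ if the random perturbation is made once during the run instead of at the start. We also describe the limits of the exceptional trajectories and, for short steps, which vertex is chosen. We know of no earlier polynomial bound of this kind for an unmodified interior method. The result concerns the behaviour of the iteration, and is not offered as a faster substitute for [6]. Exact line search is not covered.

The continuous Newton flow suggests the answer, because it preserves the direction of the gradient of the penalty function. The discrete steps do not preserve it, and their errors can be much larger than the gaps that separate the vertices. We therefore follow volumes, measured in the gradient coordinates of the logarithmic barrier (Bayer and Lagarias [10]). Near the optimal face, when the objective shrinks by a factor $\Lambda$, the iteration expands such volumes by at least $\Lambda^{n-1/2}/m$. The undecided iterates, however, must fit into slabs whose volume grows only as $\Lambda^{n-1}$. Invertibility of an iteration has been used before to show that unstable points are avoided almost surely (Lee et al. [11]). Such a statement alone gives no polynomial bound (Du et al. [12]).

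## 2. Preliminaries

The problem is

$$\min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax\ge b,$$

with $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Z^m$ and $0\ne c\in\mathbf Z^n$. The rows of $A$ are $a_1,\dots,a_m$. As in [2], we make three assumptions.

1) $X=\{x\mid Ax\ge b\}$ is bounded.
2) $\operatorname{Int}X=\{x\mid Ax>b\}$ is not empty.
3) The optimal value is zero.

The optimal face is denoted by $X^*$. Put $a_0=c$, $s_0(x)=c^{\mathrm T}x$, and $s_i(x)=a_i^{\mathrm T}x-b_i$ for $1\le i\le m$.

Let $L\ge m$ be any integer such that all subdeterminants of $\begin{pmatrix}A&b\\c^{\mathrm T}&0\end{pmatrix}$ are at most $2^L$ in absolute value. The input size, or any larger integer, will do. By Cramer's rule, $s_0,\dots,s_m$ and the absolute values of the coordinates are at most $2^L$ on $X$. Likewise, $s_0\ge2^{-L}$ at every nonoptimal vertex. Set

$$X_L=\{x\mid s_i(x)\ge 2^{-L},\ 1\le i\le m\}.$$

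All constants in $O(\cdot)$ are absolute, and $|\cdot|$ is the Euclidean norm.

On $\operatorname{Int}X$ define

$$F=\frac{s_0^{m+1}}{s_1\cdots s_m},\qquad \eta=\frac{\nabla F}{F},\qquad H=\frac{\nabla^2F}{F},\qquad \xi=-H^{-1}\eta,\qquad h=\xi^{\mathrm T}H\xi .$$

The step length $t$ of [2] is determined by $\frac12t^2h=K^2$. Thus the iteration is

$$\Phi(x)=x+\delta(x),\qquad \delta=t\xi,\qquad t=K\sqrt{2/h},$$

and we write $x^{(k)}=\Phi^k(x)$. Throughout, $0<K\le1/100$. This range includes the value $1/(8m(m+2)^2)$ chosen in [2].

For a direction $\zeta$ at $x$, put $\hat\zeta_i=a_i^{\mathrm T}\zeta/s_i(x)$ for $0\le i\le m$. The vector $\hat\zeta=(\hat\zeta_1,\dots,\hat\zeta_m)$ omits the index $0$. We also use

$$\psi=\sum_{i=1}^m\frac{a_i}{s_i},\qquad G=\sum_{i=1}^m\frac{a_ia_i^{\mathrm T}}{s_i^2},\qquad \alpha=t(h-1).$$

We have $\psi'=-G$, and $\psi$ is injective because $-\psi$ is the gradient of a strictly convex function. The Dikin ellipsoid of radius $\rho$ is

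$$B(x,\rho)=\{x+\zeta\mid \zeta^{\mathrm T}G(x)\zeta\le\rho^2\}.$$

## 3. Main Propositions

The first claim collects estimates of a known kind [1–4].

**Claim 3.1.** On $\operatorname{Int}X$, the matrix $H$ is positive definite, $1/2\le h\le2$, and

$$|\hat\delta_i|\le2K\quad(0\le i\le m),\qquad F(\Phi(x))\le e^{-K/2}F(x).\qquad\square$$

**Lemma 3.1.** $\Phi$ is a diffeomorphism of $\operatorname{Int}X$ onto itself, and $\det\Phi'\ge e^{-40Kn}$. $\square$

In the proofs we fix absolute constants $C_1$ and then $C_0$, both sufficiently large, and put

$$\chi=2^{C_1L}\ge m2^L,\qquad \varepsilon=2^{-C_0L}\le\frac1{4\chi},\qquad \Omega=\{x\in\operatorname{Int}X\mid s_0(x)\le\varepsilon\}.$$

**Lemma 3.2.** On $\Omega$,

$$\frac K{m+1}\le\alpha\le K,\qquad |\hat\delta_i+\alpha|\le\chi\alpha s_i\quad(0\le i\le m).\qquad\square$$

For $x\in\Omega$ let

$$I(x)=\Big\{1\le i\le m\ \Big|\ s_i(x)\le \frac1{4\chi}\Big\},\qquad \Lambda_k(x)=\prod_{l=0}^{k-1}\frac1{1-\alpha(x^{(l)})}.$$

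We call $x$ *captured* if $x\in\Omega$ and the rows $a_i$, $i\in I(x)$, span $\mathbf R^n$. For $x\in\operatorname{Int}X$, let $T(x)$ be the least $k$ such that $x^{(k)}$ is captured, or $\infty$ if there is none.

**Claim 3.2.**

(a) There is an integer $N_1=O(mL/K)$ such that $s_0(x^{(N_1)})\le\varepsilon/2$ for all $x\in X_L$.

(b) If $x\in\Omega$ and $i\in I(x)\cup\{0\}$, then $s_i(\Phi(x))\le(1-\frac K{2m})s_i(x)$. In particular, $\Phi(\Omega)\subset\Omega$.

(c) If $x\in\Omega$, then $1/s_i(x^{(k)})\le\Lambda_k(x)\,(1/s_i(x)+2\chi)$ for all $i$ and $k$.

(d) If $x$ is captured, then the equations $a_i^{\mathrm T}v=b_i$, $i\in I(x)$, have a unique solution $v$. It is an optimal vertex, and $\|x^{(k)}-v\|_\infty\le(1-\frac K{2m})^k$. $\square$

The next lemma is the central estimate.

**Lemma 3.3.** For $x\in\Omega$ and $N\ge0$,

$$|\det(\psi\circ\Phi^N)'(x)|\ \ge\ \frac1m\,\Lambda_N(x)^{\,n-1/2}\det G(x).\qquad\square$$

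**Theorem 3.1.** There is an absolute constant $C$ such that, for all $N\ge0$ and all $\bar x\in\Omega$, with $B=B(\bar x,1/2)$,

$$\operatorname{vol}\{x\in B\cap\Omega\mid T(x)>N\}\le\exp\Big(CnL-\frac{KN}{3m}\Big)\operatorname{vol}B,\tag{3.1}$$

$$\operatorname{vol}\{x\in X_L\mid T(x)>N\}\le\exp\Big(CmnL-\frac{KN}{3m}\Big).\qquad\square\tag{3.2}$$

**Corollary 3.1.**

(a) If $x$ is uniformly distributed on a subset of $X_L$ of volume at least $2^{-3mnL}$, then the expectation of $T(x)$ is $O(m^2nL/K)$. An example is the cube of side $2^{-3L}$ centered at any point whose $m$ slacks are at least $2^{1-L}$.

(b) Let $x\in X_L$ be arbitrary. Replace $x^{(N_1)}$ by a uniformly random point of $B(x^{(N_1)},1/2)$, and continue the iteration. Then the expected total number of iterations until capture is $O(mnL/K)$. $\square$

The analytic center of a face is the point of its relative interior that maximizes the product of the slacks not vanishing on the face. A vertex is its own analytic center.

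**Theorem 3.2.** From every $x\in\operatorname{Int}X$, the iterates converge to the analytic center of some face of $X^*$. For almost every $x$ the limit is a vertex, and each optimal vertex attracts a nonempty open set. If $X^*$ is not a single point, some starting points have a limit that is not a vertex, and $T$ is unbounded near each of them. $\square$

Thus Theorem 3.1 cannot be replaced by a bound valid for all real starting points. To say which vertex is chosen, put

$$\Gamma_z(x)=\sum_{i=1}^m\frac{s_i(z)}{s_i(x)}\qquad(z\in X).$$

**Theorem 3.3.** There is an absolute constant $C$ such that, for every $x\in X_L$, the limit $y$ of the iterates satisfies

$$(1-CKmL)\,\Gamma_y(x)\le\min_{z\in X^*}\Gamma_z(x).\qquad\square$$

This is informative when $K<1/(CmL)$. The method then approximately solves a second linear program over the optimal face, whose objective is determined by the starting point.

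## 4. Proofs

**Proof of Claim 3.1:** For a direction $\zeta$, let $d_i=\hat\zeta_i-\hat\zeta_0$ $(1\le i\le m)$ and $S=\sum d_i$. Then

$$\frac{F(x+\lambda\zeta)}{F(x)}=(1+\lambda\hat\zeta_0)\prod_{i=1}^m\Big(1+\frac{\lambda d_i}{1+\lambda\hat\zeta_0}\Big)^{-1}.\tag{4.1}$$

Comparing the coefficients of $\lambda,\lambda^2,\lambda^3$ gives

$$\eta^{\mathrm T}\zeta=\hat\zeta_0-S,\qquad \|\zeta\|^2:=\zeta^{\mathrm T}H\zeta=S^2+|d|^2,\tag{4.2}$$

$$\nabla^3F[\zeta,\zeta,\zeta]/F=-\Big(S^3+3S|d|^2+2\sum d_i^3+3\hat\zeta_0\|\zeta\|^2\Big).\tag{4.3}$$

Since $X$ is bounded, $\min_{i\ge1}\hat\zeta_i\le0\le\max_{i\ge1}\hat\zeta_i$. Hence $|\hat\zeta_0|\le|d|$ and $|\hat\zeta_i|\le\sqrt2|d|$. As $A$ has rank $n$, the matrix $H$ is positive definite. It also follows that

$$h=\max_{\zeta\ne0}\,(\eta^{\mathrm T}\zeta)^2/\|\zeta\|^2\le2.$$

For $\zeta=z-x$ with $z\in X^*$, we have $\hat\zeta_0=-1$ and $d_i=s_i(z)/s_i(x)\ge0$. So $h\ge(1+S)^2/(2S^2)\ge1/2$.

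Now take $\zeta=\delta$. Then $\|\delta\|^2=2K^2$, which gives $|\hat\delta_i|\le2K$. Also $\eta^{\mathrm T}\delta=-K\sqrt{2h}\le-K$. By (4.1) and the inequality $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$\ln\frac{F(\Phi(x))}{F(x)}\le\eta^{\mathrm T}\delta+\frac{S\hat\delta_0}{1+\hat\delta_0}+\frac{|d|^2}{(1+\hat\delta_0)^2}\le-K+4K^2\le-\frac K2.\qquad\square$$

**Proof of Lemma 3.1:** For $\|\zeta\|=1$, the expression (4.3) is at most $\sqrt2+2+3<7$ in absolute value. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [13, Appendix 1]. Therefore

$$|\nabla^3F[\zeta_1,\zeta_2,\zeta_3]|\le7F\,\|\zeta_1\|\,\|\zeta_2\|\,\|\zeta_3\|.$$

Write $\partial_\zeta$ for the directional derivative. Differentiating $\nabla^2F\,\xi=-\nabla F$ and $h=-\eta^{\mathrm T}\xi$, we obtain

$$\|\partial_\zeta\xi\|\le(1+7\sqrt h)\|\zeta\|,\qquad \partial_\zeta h=(2-h)\eta^{\mathrm T}\zeta-\nabla^3F[\xi,\xi,\zeta]/F.$$

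Since $\partial_\zeta\delta=t(\partial_\zeta\xi-\xi\,\partial_\zeta h/(2h))$ and $K\le t\le2K$,

$$\|\partial_\zeta\delta\|\le t\,(2+10.5\sqrt h)\|\zeta\|\le20K\|\zeta\|.$$

Thus $\det\Phi'\ge(1-20K)^n\ge e^{-40Kn}$.

A step changes each slack by a factor in $[1-2K,1+2K]$, so $\Phi$ is a proper map of $\operatorname{Int}X$ into itself. A proper local diffeomorphism is a covering map, and $\operatorname{Int}X$ is convex. Hence $\Phi$ is bijective. $\square$

To prove Lemmas 3.2 and 3.3, we show that near $X^*$ the step is almost a negative multiple of the Newton step of the logarithmic barrier. We need the following known fact.

**Lemma 4.1.** (Ben-Tal and Teboulle [14]) Let $M$ have full column rank and let $W$ be positive diagonal. Then $(M^{\mathrm T}WM)^{-1}M^{\mathrm T}W$ is a convex combination of the matrices $M_J^{-1}E_J$. Here $M_J$ ranges over the nonsingular square submatrices formed by rows of $M$, and $E_J$ selects the coordinates in $J$. $\square$

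Let $V=\{\hat\zeta\mid\zeta\in\mathbf R^n\}$, and let $P$ be the orthogonal projection of $\mathbf R^m$ onto $V$. Write $\mathbf 1$ for the all-one vector and $\circ$ for the componentwise product. Put $p=m+1$ and

$$\nu=G^{-1}\psi,\qquad e=\mathbf 1-\hat\nu=\mathbf 1-P\mathbf 1,\qquad \beta=1/|e|^2,\qquad w=\beta e,\qquad \mu=\beta\,e\circ e,$$

$$q=G^{-1}c/s_0,\qquad \gamma=\hat q,\qquad \omega=1-\langle\gamma,\hat\nu\rangle,\qquad D=p|\gamma|^2-1.$$

Note that $\langle\gamma,\hat\zeta\rangle=\hat\zeta_0$ for every $\zeta$.

Since $X$ is bounded, some nonzero $y\ge0$ satisfies $A^{\mathrm T}y=0$. Hence $V^\perp$ contains a probability vector, and so $e\ne0$. The vector $w$ is the shortest vector of $V^\perp$ with coordinate sum one. Therefore $1/m\le\beta\le1$, and

$$\beta(x)=\min\Big\{\sum s_i(x)^2y_i^2\ \Big|\ A^{\mathrm T}y=0,\ b^{\mathrm T}y=-1\Big\},\tag{4.4}$$

with the minimum attained at $y_i=w_i/s_i$. The vector $\mu$ is a probability vector.

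**Lemma 4.2.** On $\operatorname{Int}X$ we have $|\gamma|\le1$, and for $1\le i\le m$,

$$|e_i|\le m2^Ls_i,\qquad |\gamma_i|\le\min\{2^Ls_i/s_0,\ 2^{2L}s_0/s_i\},\qquad |\omega|\le m2^{2L}s_0 .$$

**Proof:** By the transpose of Lemma 4.1 for $M=(A\ b)$, the minimizer in (4.4) is a convex combination of basic solutions. Hence $|w_i|\le2^Ls_i$, which gives the bound on $e_i$.

Now take $M=A$ and $W=\operatorname{diag}(s_i^{-2})$. The vector $(s_0\gamma_i/s_i)_i=WAG^{-1}c$ is a convex combination of basic solutions of $A^{\mathrm T}y=c$. So $|\gamma_i|\le2^Ls_i/s_0$. The entries of $AG^{-1}A^{\mathrm T}W$ are likewise at most $2^L$ in absolute value, so $|P_{ij}|\le2^Ls_j/s_i$.

Let $y^*$ be a basic optimal dual solution. Then $s_0=\sum y_j^*s_j$, so $\pi_j=y_j^*s_j/s_0$ defines a probability vector. If $\pi_j>0$, then $y_j^*\ge2^{-L}$ and hence $s_j\le2^Ls_0$. Finally $\gamma=P\pi$ and $\omega=\langle\pi,e\rangle$, and the remaining bounds follow. $\square$

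From now on, $O_*$ denotes any quantity of size at most $2^{O(L)}s_0(x)$. Directions, linear forms and operators at $x$ are measured by the norm $|\hat\zeta|$. Put

$$f(u)=\frac{\sqrt2\,Ku}{\sqrt{1+u}},\qquad \delta^\circ=-f(\beta)\,\nu .$$

Then $\alpha=f(h-1)$. The function $f$ is increasing, and $Ku\le f(u)\le K$ for $0\le u\le1$.

**Lemma 4.3.** If $s_0\le2^{-C'L}$ for a suitable absolute constant $C'$, then $1/m\le D\le m$ and

$$\delta=-\alpha\Big(\nu+\frac{p\omega}Dq\Big),\qquad \frac1{h-1}=\frac1\beta+\frac{p\omega^2}D.\tag{4.5}$$

Moreover, $\alpha-f(\beta)$, $\delta-\delta^\circ$ and the derivative of $\delta-\delta^\circ$ are all $KO_*$.

**Proof:** We have $(1-\omega)^2\le|\gamma|^2|\hat\nu|^2\le(m-1)|\gamma|^2$ and $\omega=O_*$. Together with $|\gamma|\le1$, this gives the bounds on $D$.

Since $H=G-p\,cc^{\mathrm T}/s_0^2+\eta\eta^{\mathrm T}$ and $\eta=pc/s_0-\psi$, the Newton equation on $V$ reads

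$$(\mathrm{Id}-p\gamma\gamma^{\mathrm T})\hat\xi=(h-1)(p\gamma-\hat\nu).$$

The operator on the left is invertible because $D\ne0$. It maps $\hat\nu+(p\omega/D)\gamma$ to $\hat\nu-p\gamma$, which proves the first formula. Substituting it into $h=-\eta^{\mathrm T}\xi$ yields

$$h=(h-1)\big(p-|\hat\nu|^2+p\omega^2/D\big).$$

As $|\hat\nu|^2=m-1/\beta$, this is the second formula.

Differentiating $G\nu=\psi$ and $Gq=c/s_0$, and using $e\perp V$, we find

$$\widehat{\partial_\zeta\nu}=\hat\zeta-2P(e\circ\hat\zeta),\qquad \partial_\zeta\ln\beta=2\langle\mu,\hat\zeta\rangle,\tag{4.6}$$

$$\widehat{\partial_\zeta q}=2P(\gamma\circ\hat\zeta)-\hat\zeta_0\gamma,\qquad \partial_\zeta|\gamma|^2=2\langle\gamma\circ\gamma,\hat\zeta\rangle-2|\gamma|^2\hat\zeta_0,$$

$$\partial_\zeta\omega=2\langle\gamma\circ e,\hat\zeta\rangle-\omega\hat\zeta_0 .$$

Thus $\nu,q,\beta,1/\beta,1/D$ and their derivatives are bounded by polynomials in $m$. By Lemma 4.2, $\gamma\circ e=O_*$, so both $\omega$ and its derivative are $O_*$.

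Setting $\omega=0$ in (4.5) gives $f(\beta)$ and $\delta^\circ$. Also, $f/K$ is a fixed smooth function on $[0,1]$. The last assertion therefore follows from the chain rule. $\square$

**Proof of Lemma 3.2:** By (4.5), $1/(m+1)\le h-1\le1$ when $C_0$ is large. This gives the bounds on $\alpha$. Again by (4.5),

$$\hat\delta_i+\alpha=\alpha\Big(e_i-\frac{p\omega}D\gamma_i\Big)\quad(i\ge1),\qquad \hat\delta_0+\alpha=\alpha\omega\Big(1-\frac{p|\gamma|^2}D\Big).$$

By Lemma 4.2, the right-hand side for index $i$ is at most $2^{O(L)}\alpha s_i$ in absolute value. The implied constant does not depend on $C_0$, and it determines $C_1$. $\square$

**Proof of Claim 3.2:** (a) On $X_L$ we have $F\le2^{(2m+1)L}$, and $s_0^{m+1}\le2^{mL}F$ everywhere. By Claim 3.1, we may take $N_1=\lceil2(C_0+4)(m+1)L/K\rceil$.

(b) If $s_i\le1/(4\chi)$, then Lemma 3.2 gives $\hat\delta_i\le-3\alpha/4\le-K/(2m)$, because $m\ge2$.

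(c) By Lemma 3.2,

$$\frac{1-\alpha}{s_i(\Phi(x))}-\frac1{s_i(x)}=-\frac{\hat\delta_i+\alpha}{s_i(x)(1+\hat\delta_i)}\le2\chi\alpha .$$

Apply this at $x^{(k)}$ and divide by $\Lambda_k$. The right-hand side becomes $2\chi(1/\Lambda_k-1/\Lambda_{k+1})$, and the inequalities telescope.

(d) Choose $J\subset I(x)$ with $A_J$ nonsingular, and put $v=A_J^{-1}b_J$. The entries of $A_J^{-1}$ are at most $2^L$ in absolute value, so (b) gives the bound on $x^{(k)}-v$. Hence $v$ lies in $X$ and is a vertex. By (b) again, $s_i(v)=0$ for all $i\in I(x)\cup\{0\}$. $\square$

**Proof of Lemma 3.3:** Write $x^+=\Phi(x)$. We prove the one-step inequality

$$\det\Phi'(x)\,\frac{\det G(x^+)}{\det G(x)}\ \ge\ \frac{f(\beta(x^+))}{f(\beta(x))}\,(1-\alpha)^{-(n-1/2)}.\tag{4.7}$$

The lemma follows by multiplying (4.7) along the orbit, since $K/m\le f(\beta)\le K$.

Put $\alpha^\circ=f(\beta)$, $t^\circ=\alpha^\circ/\beta$, $r=t^\circ|w|$, and

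$$u=\widehat{\delta^\circ}=t^\circ w-\alpha^\circ\mathbf 1.$$

Since $|w|^2=\beta\le1$,

$$\alpha^\circ\le r\le K,\qquad r^2=t^\circ\alpha^\circ\le\sqrt2K\alpha^\circ,\qquad |u_i|\le2r.$$

Let $\kappa=\beta f'(\beta)/f(\beta)\in[3/4,1]$. By (4.6), the derivative of $x+\delta^\circ(x)$ acts on $V$ as

$$Q+2\kappa\,u\mu^{\mathrm T},\qquad Q=P\operatorname{diag}(1-\alpha^\circ+2t^\circ w_i)\big|_V .$$

Its determinant is $(1+\tau)\det Q$, where $\tau=2\kappa\langle\mu,Q^{-1}u\rangle$. We estimate the two factors separately.

*The rank-one factor.* Let $\theta=\langle\mu,u\rangle$, so that $|\theta|\le2r$. We have

$$(1-\alpha^\circ)Q^{-1}u=u-2Q^{-1}P(t^\circ w\circ u).$$

Here $|t^\circ w\circ u|\le2r^2$, the norm of $Q^{-1}$ is at most $1/(1-3r)$, and $|\mu|\le1$. Hence

$$|\langle\mu,Q^{-1}u\rangle-\theta|\le\frac{2r^2}{1-r}+\frac{4r^2}{(1-r)(1-3r)}\le7r^2 .$$

So $|\tau-2\kappa\theta|\le14r^2$ and $|\tau|\le4.14r$. Consequently

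$$\ln(1+\tau)\ge\tau-0.6\tau^2\ge2\kappa\theta-25r^2 .$$

Use the minimizer of (4.4) at $x$ as a feasible vector at $x^+$. This gives

$$\frac{\beta(x^+)}{\beta(x)}\le\sum\mu_i(1+\hat\delta_i)^2\le1+2\theta+4r^2+KO_* .$$

As a function of $\ln\beta$, the function $\ln f$ is increasing and concave, with slope $\kappa$ at $\beta(x)$. Therefore

$$\ln(1+\tau)\ge\ln\frac{f(\beta(x^+))}{f(\beta(x))}-29r^2-KO_* .\tag{4.8}$$

*The diagonal factor.* For positive numbers $\lambda_i$,

$$\ln\det\big(P\operatorname{diag}(\lambda_i)|_V\big)\ge\sum P_{ii}\ln\lambda_i .\tag{4.9}$$

Indeed, let the columns of $U$ be an orthonormal basis of $V$. By the Cauchy–Binet formula, the determinant equals $\sum_J(\det U_J)^2\prod_{i\in J}\lambda_i$. The weights $(\det U_J)^2$ sum to one, and those with $i\in J$ sum to $P_{ii}$. So (4.9) is Jensen's inequality.

The ratio $\det G(x^+)/\det G(x)$ is the determinant in (4.9) for $\lambda_i=(1+\hat\delta_i)^{-2}$. Apply (4.9) to this ratio and to $Q$, and use the identity

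$$\frac{1-\alpha^\circ+2t^\circ w_i}{(1-\alpha^\circ+t^\circ w_i)^2}=\frac1{1-\alpha^\circ}\left(1-\frac{(t^\circ w_i)^2}{(1-\alpha^\circ+t^\circ w_i)^2}\right).$$

Since $0\le P_{ii}\le1$ and $\sum P_{ii}=n$, we obtain

$$\ln\Big(\det Q\,\frac{\det G(x^+)}{\det G(x)}\Big)\ge-n\ln(1-\alpha^\circ)-2r^2-KO_* .\tag{4.10}$$

*Combining the factors.* By the Sherman–Morrison formula, the inverse of $Q+2\kappa u\mu^{\mathrm T}$ has norm $O(\sqrt m)$. Lemma 4.3 therefore gives

$$\ln\det\Phi'=\ln\big((1+\tau)\det Q\big)+KO_*,\qquad \alpha^\circ=\alpha+KO_* .$$

Add (4.8) and (4.10), and note that $31r^2\le0.44\,\alpha^\circ$. The logarithm of the left-hand side of (4.7) is then at least

$$\ln\frac{f(\beta(x^+))}{f(\beta(x))}-n\ln(1-\alpha)-0.44\,\alpha-KO_* .$$

Since $\alpha\ge K/(m+1)$, we can fix $C_0$ so that the term $KO_*$ is at most $0.06\,\alpha$ on $\Omega$. As $\alpha\le-\ln(1-\alpha)$, inequality (4.7) follows. $\square$

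**Proof of Theorem 3.1:** Let $\bar G=G(\bar x)$. Parametrize $B$ by $x=\bar x+\bar G^{-1/2}z$ with $|z|\le1/2$, and define

$$\Theta(z)=\bar G^{-1/2}\psi(x^{(N)})=\sum_{i=1}^m\frac{\bar G^{-1/2}a_i}{s_i(x^{(N)})}.$$

This map is injective by Lemma 3.1. For each integer $j$, let $Z_j$ be the set of $z$ for which

$$x\in B\cap\Omega,\qquad T(x)>N,\qquad j\le\ln\Lambda_N(x)<j+1.$$

By Lemma 3.2, $Z_j$ is empty unless $j>KN/(m+1)-1$.

On $B$ we have $\frac12s_i(\bar x)\le s_i(x)\le\frac32s_i(\bar x)$. So Lemma 3.3 gives, on $Z_j$,

$$|\det\Theta'|\ge\frac1m\Big(\frac49\Big)^n\exp\big(j(n-\tfrac12)\big).\tag{4.11}$$

Next we bound the image of $Z_j$. Since $|\bar G^{-1/2}a_i|\le s_i(\bar x)\le2^L$, Claim 3.2(c) gives $|\Theta(z)|\le2^{O(L)}\exp(j)$ on $Z_j$.

The point $x^{(N)}$ lies in $\Omega$ and is not captured. Hence the terms of $\Theta(z)$ with $i\in I(x^{(N)})$ lie in a proper subspace, and at most $2^m$ subspaces arise in this way. The remaining terms have total length at most $4\chi m2^L$. Thus $\Theta(Z_j)$ lies in the intersection of a ball of radius $2^{O(L)}\exp(j)$ with a union of at most $2^m$ slabs of width $2^{O(L)}$. Consequently

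$$\operatorname{vol}\Theta(Z_j)\le2^{O(nL)}\exp\big(j(n-1)\big).$$

With (4.11), a change of variables gives $\operatorname{vol}Z_j\le2^{O(nL)}\exp(-j/2)$. Sum over $j$, use $2(m+1)\le3m$, and divide by the volume of the ball $|z|\le1/2$, which is at least $n^{-n/2}$. This proves (3.1).

For (3.2), choose a maximal family of points $\bar x_l\in\Omega$ whose ellipsoids $B(\bar x_l,1/10)$ are disjoint. The family is countable. For any $x\in\Omega$, the ellipsoid $B(x,1/10)$ meets some $B(\bar x_l,1/10)$. Then $s_i(x)\le\frac{11}9s_i(\bar x_l)$ for $1\le i\le m$, and so $x\in B(\bar x_l,1/2)$.

The ellipsoids $B(\bar x_l,1/2)$ therefore cover $\Omega$, and their total volume is at most $5^n\operatorname{vol}X\le2^{O(nL)}$. By (3.1),

$$\operatorname{vol}\{x\in\Omega\mid T(x)>N\}\le2^{O(nL)}\exp\big(-KN/(3m)\big).\tag{4.12}$$

The map $\Phi^{N_1}$ sends $X_L$ injectively into $\Omega$. Its Jacobian determinant is at least $\exp(-40KnN_1)=2^{-O(mnL)}$. For $N\ge N_1$, apply (4.12) with $N-N_1$ in place of $N$ to obtain (3.2). For $N<N_1$, inequality (3.2) follows from $\operatorname{vol}X\le2^{O(nL)}$. $\square$

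**Proof of Corollary 3.1:** For (a), divide (3.2) by the volume of the starting set, and sum the tail probabilities, each capped at one.

For (b), note that $|\hat\zeta_0|\le|\gamma||\hat\zeta|\le|\hat\zeta|$. By Claim 3.2(a), it follows that $B(x^{(N_1)},1/2)\subset\Omega$. Now use (3.1) in the same way. $\square$

**Proof of Theorem 3.2:** By Claim 3.1, every orbit enters $\Omega$. By Claim 3.2(b), the sets $I(x^{(k)})$ then increase to a final set $I$. The values $s_i(x^{(k)})$ decrease geometrically for $i\in I\cup\{0\}$, and the other slacks stay above $1/(4\chi)$. All accumulation points therefore lie in the relative interior of the face

$$Y=\{x\in X\mid s_i(x)=0,\ i\in I\}.$$

Since $s_0$ vanishes at these points, $Y\subset X^*$.

From $\langle\hat\nu,e\rangle=0$ and $\hat\nu_i=\hat\nu_i^2+\hat\nu_ie_i$, we get

$$\sum_{i\notin I}\hat\nu_i=\sum_{i\notin I}\hat\nu_i^2-\sum_{i\in I}\hat\nu_ie_i .$$

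By (4.5) and Lemma 4.2, it follows that

$$\sum_{i\notin I}\ln\frac{s_i(x^{(k+1)})}{s_i(x^{(k)})}\le\sum_{i\notin I}\hat\delta_i=-\alpha\sum_{i\notin I}\hat\nu_i^2+\epsilon_k,\qquad\text{with}\quad\sum_k|\epsilon_k|<\infty .$$

The left-hand sides have bounded partial sums, and $\alpha\ge K/(m+1)$. Hence $\hat\nu_i\to0$, that is, $e_i\to1$, for $i\notin I$.

For a direction $\zeta$ parallel to $Y$, the relation $e\perp V$ reads $\sum_{i\notin I}e_ia_i^{\mathrm T}\zeta/s_i=0$. Every accumulation point $y$ thus satisfies

$$\sum_{i\notin I}\frac{a_i^{\mathrm T}\zeta}{s_i(y)}=0\qquad\text{for all }\zeta\text{ parallel to }Y.\tag{4.13}$$

This condition characterizes the analytic center of $Y$, so the orbit converges to it.

By (3.2) and Claim 3.2(d), the limit is a vertex for almost every $x\in X_L$. Every larger $L$ is also admissible, and the sets $X_L$ exhaust $\operatorname{Int}X$. So the limit is a vertex for almost every $x\in\operatorname{Int}X$.

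Interior points close enough to an optimal vertex $v$ are captured, and they converge to $v$ by Claim 3.2(d). The basin of $v$ is therefore open and nonempty. If there are two or more optimal vertices, their disjoint basins cannot cover the connected set $\operatorname{Int}X$. At a point outside all of them, $T=\infty$. Since each set $\{T\le N\}$ is closed in $\operatorname{Int}X$, the function $T$ is unbounded near that point. $\square$

**Proof of Theorem 3.3:** We may assume $10mK<1$, since otherwise the assertion is trivial for large $C$.

Let $z\in X^*$ and $\rho_i=s_i(z)/s_i(x)$. Multiply $H\xi=-\eta$ by $z-x$, and use the bilinear form of (4.2). This gives

$$\langle\rho,\hat\xi\rangle=1-(h-1)\Gamma_z(x).$$

Since $(1+\hat\delta_i)^{-1}=1-\hat\delta_i+\hat\delta_i^2/(1+\hat\delta_i)$, we obtain

$$\frac{\Gamma_z(\Phi(x))}{\Gamma_z(x)}=1+\alpha-\frac t{\Gamma_z(x)}+\epsilon_z,\qquad 0\le\epsilon_z\le5K^2 .\tag{4.14}$$

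This ratio is also at least $1/(1+2K)$.

Put $\Gamma_*=\min_{z\in X^*}\Gamma_z$ and $R_k=\Gamma_y(x^{(k)})/\Gamma_*(x^{(k)})\ge1$. Compare (4.14) for $y$ with (4.14) for a minimizer at $x^{(k)}$. We find that

$$R_{k+1}\ge(1-6K^2)R_k\quad\text{always},$$

$$R_{k+1}\ge R_k\quad\text{if}\quad1-1/R_k\ge5K\,\Gamma_*(x^{(k)}).$$

On $\Omega$ we have $\Gamma_*\le2m$. To see this, write a point $x\in\Omega$ as a convex combination $\sum\lambda_vv$ of vertices. Then $\sum\lambda_v\Gamma_v(x)=m$, and the nonoptimal vertices have total weight at most $2^L\varepsilon\le1/2$.

Next, $R_k\to1$. Let $Y$ and $I$ be as in the preceding proof. For $z\in Y$, equation (4.13) gives $\Gamma_z(x^{(k)})\to m-|I|>0$. For an optimal vertex $z\notin Y$, we have $\Gamma_z(x^{(k)})\to\infty$. The minimum $\Gamma_*$ is attained at a vertex, so indeed $R_k\to1$.

If $1-1/R_{N_1}\ge10mK$, then $R_k$ would be nondecreasing from $N_1$ on, and could not tend to one. Hence $1/R_{N_1}>1-10mK$, and

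$$\frac1{R_0}\ge(1-6K^2)^{N_1}(1-10mK)\ge1-6K^2N_1-10mK=1-O(KmL).\qquad\square$$
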